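# On Polynomial Time Probabilistic Search in Robust Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

High breakdown regression estimates are usually computed from fits through $p$ of the $n$ observations, where $p$ is the number of coefficients. Purely random search among these fits needs a number of trials exponential in $p$. Chakraborty and Chaudhuri proposed two probabilistic algorithms that exchange one observation at a time, and proved that they converge in the limit. We give a polynomial time guarantee for both algorithms, run at a fixed temperature on a logarithmic criterion, with an arbitrary design of full rank.

The errors are independent. A proportion $1-\eta$ of them are symmetric and unimodal, with arbitrary unknown scales. The others may have any sign, size and leverage, but carry a random relative perturbation of order $1/K$. The sample size must exceed a polynomial, of high degree, in $p$, $K$, $1/\varepsilon$ and the logarithm of the numerical range of the data.

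The search then finds a fit whose proportion of absolute residuals below $t$ is within $O(\sqrt{K\eta+\varepsilon})$ of the maximum, simultaneously for all $t$ above a chosen resolution. This solves the least median of squares and least trimmed squares problems up to that resolution and that loss of coverage. If the design is in general position, enough observations are free of error and the resolution is fine enough, the search hits the exact fit.

**Keywords:** Elemental subsets; Exact fit; Generalized unimodality; Least median of squares regression; Leverage points; Local equilibrium; PPS sampling.

## 1 Introduction : Elemental Fits And The Cost Of Finding A Good One

Consider observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$. The least median of squares (LMS) estimate minimizes an order statistic of the absolute residuals, and the least trimmed squares (LTS) estimate minimizes a sum of the smallest squared residuals (Rousseeuw 1984). The known exact algorithms have worst case running times of about $n^p$ or more (Erickson, Har-Peled and Mount 2006; Meng, Gómez and Mazumder 2026).

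In practice one examines *elemental fits*, which interpolate $p$ observations. PROGRESS (Rousseeuw and Leroy 1987) and RANSAC (Fischler and Bolles 1981) draw these observations at random. If a proportion $\alpha$ of the data is reliable, about $\alpha^{-p}$ draws are needed to obtain one reliable subset. Hawkins and Olive (2002) stressed that, with a feasible number of draws, the computed estimate need not have the properties of the estimate that was defined.

Chakraborty and Chaudhuri (2005) proposed to improve a subset by exchanging one member at a time. The new member is chosen either by sampling with probability proportional to size (PPS) or by an acceptance-rejection rule. They proved convergence under logarithmic cooling, and in their examples both algorithms were faster than random search. Their error bounds, however, have exponents governed by the gap between the two smallest values of the objective. These bounds leave open whether exchanging observations can remove the exponential dependence on $p$.

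Some assumption is needed for a positive answer. For every $\varepsilon>0$, it is NP-hard to distinguish real linear systems in which a proportion $1-\varepsilon$ of the equations can be satisfied from those in which at most a proportion $\varepsilon$ can (Guruswami and Raghavendra 2009). The polynomial time methods that we know for a constant proportion of outliers restrict the design or the positions of the outliers (see Section 4).

In this article we restrict only the shape of the error distributions. The design, the positions of the outliers and the scales of the errors are arbitrary, and they enter the bounds through the logarithm of a numerical range. With a suitable criterion, both exchange algorithms reach an accurate fit in polynomial time from every starting subset (Theorem 2.1). Such a fit is nearly optimal for LMS and LTS at all coverages at once (Theorem 3.1). In the exact fit situation it is the true optimum, for which random search waits exponentially long (Theorem 3.2).

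The mechanism is particular to elemental fits. The error of such a fit is a linear function of the errors of its $p$ observations. Shrinking these errors by a common factor moves the fit straight towards the true parameter. If we shrink them one at a time, every move lies along a line that the algorithm searches. Unimodality limits the cost of the shrinkage in probability, and a logarithmic criterion rewards it at every scale. Hence the search cannot be near equilibrium at an inaccurate fit.

We do not need the chain to mix. The use of entropy to obtain local equilibrium follows Balasubramanian et al. (2022) and Liu et al. (2024). Zhang, Liang and Charikar (2017) bounded hitting times of Langevin dynamics by passing to a population criterion. Our final step combines canonical paths (Jerrum and Sinclair 1989) with a dilation argument of the kind used for convex annealing by Kalai and Vempala (2006).

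## 2 Probabilistic Search Among Elemental Fits

Assume that $x_1,\ldots,x_n$ span $\mathbb R^p$. An intercept, if present, is one of the coordinates. Let $\mathcal S$ be the set of ordered tuples $z=(i_1,\ldots,i_p)$ for which $x_{i_1},\ldots,x_{i_p}$ are linearly independent. Let $\beta_z$ be the fit through these observations, and let $z[r,j]$ be $z$ with its $r$-th entry replaced by $j$.

Fix a resolution $s>0$ and an inverse temperature $T>0$. Define

$$\rho(t)=\log(1+|t|/s),\qquad h(z)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^\top\beta_z),\qquad g(z)=e^{-Th(z)}, \tag{2.1}$$

and put $g(z)=0$ for $z\notin\mathcal S$. The loss $\rho$ is familiar from sparse recovery and error correction (Candès, Wakin and Boyd 2008).

The following are the algorithms of Chakraborty and Chaudhuri with the sizes (2.1). In both, $Z_k$ denotes the tuple after $k$ iterations.

### 2.1 Algorithm 1: Exchange By PPS Sampling

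An iteration visits the positions $r=1,\ldots,p$ in order. At position $r$, the current tuple $z$ moves to $z[r,j]$ with probability

$$P_r(z,z[r,j])=\frac{g(z[r,j])}{\sum_{i=1}^n g(z[r,i])}.$$

An iteration uses at most $np$ evaluations of $h$.

### 2.2 Algorithm 2: Exchange By Acceptance And Rejection

The positions are visited in the same order. At position $r$, an index $j$ is drawn uniformly from $\{1,\ldots,n\}$, and $z[r,j]$ is accepted with probability $\min\{1,g(z[r,j])/g(z)\}$. An iteration uses at most $p$ evaluations of $h$.

### 2.3 Convergence In Polynomial Time

Let $\kappa\ge1$ be the largest $\ell_1$ norm of the coordinate vector of an $x_j$ in a basis $z\in\mathcal S$. We impose the following conditions.

**Condition 1:** $y_i=x_i^\top\beta^*+b_iU_i$, where $\beta^*$, the vectors $x_i$ and the real numbers $b_i$ are non-random, and $U_1,\ldots,U_n$ are independent.

**Condition 2:** There are a non-random set $G$ of $(1-\eta)n$ indices and a number $K\ge1$ such that $U_i$ is uniform on $[-1,1]$ for $i\in G$, and has density $Ku^{K-1}$ on $[0,1]$ for $i\notin G$.

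**Condition 3:** The numbers $\varepsilon\in(0,1/2]$ and $L\ge1$ satisfy

$$L\ge\log\Big(1+\frac{2\kappa\max_i|b_i|}{s}\Big),\qquad T\ge\frac{100Kp}{\varepsilon^3},\qquad n\ge(TL)^{17}.$$

Thus an adversary may choose the design, the scale of each regular error, the set of outliers and their displacements $b_i$. Each displacement is then reduced by a random fraction with mean $1/(K+1)$. The value $b_i=0$ is allowed.

The two densities in Condition 2 generate large classes of errors, because the results can be applied conditionally on random $b_i$ satisfying Condition 3.

- For $i\in G$, Khinchine's representation gives every symmetric unimodal distribution.
- For $i\notin G$, we obtain every density $f$ for which $f(t)/|t|^{K-1}$ is nonincreasing in $|t|$ on each half line (Olshen and Savage 1970). The case $K=1$ includes all unimodal densities with mode zero, however skewed. The law $N(\mu,\sigma^2)$ is covered by $K=1+\mu^2/(4\sigma^2)$.

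We measure the error of a fit by

$$D(\beta)=\frac1n\sum_{i\in G}\psi_i\{x_i^\top(\beta-\beta^*)\},\qquad \psi_i(a)=\frac{a^2}{(|a|\vee|b_i|)\,\{s+(|a|\vee|b_i|)\}},$$

with $\psi_i(0)=0$. Note that

$$\frac12\min\Big\{1,\frac{a^2}{(|b_i|\vee s)^2}\Big\}\le\psi_i(a)\le1. \tag{2.2}$$

So $D$ compares the error of each fitted value with the noise scale of that same observation.

Put $\gamma=2/5$ if $K=1$ and $\gamma=2K$ otherwise. Call $\beta$ *accurate* if

$$D(\beta)\le\theta,\qquad\text{where }\theta=\gamma\eta+\varepsilon.$$

Let $N_0=\lceil(TL)^{15}\log n\rceil$ for Algorithm 1, and let $N_0$ be $n$ times this number for Algorithm 2. We write $\Pr$ for probabilities over the algorithm, given the data.

**Theorem 2.1** *Assume Conditions 1–3. With probability at least $1-n^{-p}$, the data have the following property. For either algorithm, every initial tuple $Z_0\in\mathcal S$ and every $N\ge N_0$,*

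$$\frac1N\sum_{k=0}^{N-1}\Pr(\beta_{Z_k}\text{ is not accurate})\le\varepsilon. \tag{2.3}$$

*Consequently, for every integer $k\ge1$, the probability that no accurate fit occurs in the first $kN_0$ iterations is at most $\varepsilon^k$.*

The theorem is informative when $\theta$ is small. This allows a proportion of outliers of order $1/K$, independently of $p$.

Accuracy also bounds the error of the parameter when the design identifies it. Suppose that, for every $u$, more than $2\theta n$ indices $i\in G$ satisfy $|b_i|\le\sigma$ and $|x_i^\top u|\ge c\|u\|$, where $c>0$. By (2.2), every accurate fit then satisfies $\|\beta-\beta^*\|\le(\sigma\vee s)/c$.

### 2.4 Implementation And The Choice Of $s$ And $T$

The algorithms need only $s$ and $T$. No cooling is required, and an earlier cooling phase does no harm because $Z_0$ is arbitrary. Both algorithms are regression and affine equivariant.

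For either one, $N_0$ iterations use $O\{np(TL)^{15}\log n\}$ evaluations of $h$. Each evaluation takes $O(p^3+np)$ arithmetic operations and $n$ logarithms.

If the entries of the $x_i$ are integers bounded in absolute value by $2^B$, Cramer's rule gives $\kappa\le p\cdot p!\,2^{pB}$. Hence $L$ can be taken polynomial in $p$, $B$ and $\log(2+\max_i|b_i|/s)$. Exponentially large leverages and errors, and an exponentially fine resolution, therefore have only a polynomial cost.

The exponents 15 and 17 have not been optimized. They establish polynomial growth and are too large to guide practice.

## 3 Comparison With Purely Random Search

### 3.1 Least Median Of Squares And Least Trimmed Squares

Let $Q_q(\beta)$ be the $q$-th smallest absolute residual. LMS minimizes $Q_q$, and LTS minimizes $Q_1^2+\cdots+Q_q^2$, usually with $q$ near $n/2$. RANSAC seeks to maximize the coverage

$$C(\beta,t)=\frac1n\,\#\{i:|y_i-x_i^\top\beta|\le t\}.$$

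Write $C^*(t)=\max_\beta C(\beta,t)$ and $\Delta=\sqrt{3\theta}+\eta+\varepsilon$.

**Theorem 3.1** *Assume Conditions 1–3. With probability at least $1-n^{-p}$, every accurate $\beta$ satisfies, for all $t\ge s$,*

$$C(\beta,t)\ge C^*(t)-\Delta,\qquad C(\beta,2t)\ge C^*(t)-(2\theta+\eta+\varepsilon). \tag{3.1}$$

*On the same event, with $d=\lceil\Delta n\rceil$ and for all $q\le n-d$,*

$$Q_q(\beta)\le s\vee\min_{\beta'}Q_{q+d}(\beta'),\qquad \sum_{k=1}^qQ_k^2(\beta)\le qs^2+\min_{\beta'}\sum_{k=1}^{q+d}Q_k^2(\beta'). \tag{3.2}$$

To use this result, run the search with the criterion (2.1) and record the visited fit with the smallest LMS or LTS value. Outside a set of data of probability $2n^{-p}$, the record after $kN_0$ iterations obeys the corresponding bound in (3.2) with probability at least $1-\varepsilon^k$.

When $\eta=0$, the loss of coverage is $O(\sqrt\varepsilon)$. This case already allows most observations to have very large symmetric errors at points of high leverage.

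### 3.2 Hitting An Exact Fit

Assume, as we may, that $G$ contains every index with $b_i=0$. Let $\alpha n$ be the number of these indices, and let $b_{\min}$ be the smallest nonzero $|b_i|$. The design is in *general position* if any $p$ of the $x_i$ are linearly independent.

**Theorem 3.2** *Assume Conditions 1–3, and suppose that the design is in general position and that*

$$\alpha\ge\gamma\eta+3\varepsilon,\qquad s\le\frac{\varepsilon\,b_{\min}}{\kappa\,n^{p+1}}.$$

*With probability at least $1-2n^{-p}$, the following statements hold.*

*(i) For $p<q\le\alpha n$, $\beta^*$ is the unique minimizer of the LMS and LTS criteria.*

*(ii) From every initial tuple, either algorithm hits $\beta^*$ within $kN_0$ iterations with probability at least $1-\varepsilon^k$.*

*(iii) Purely random search with $N$ elemental subsets hits $\beta^*$ with probability at most $N\alpha^p$.*

If all errors are symmetric, any $\alpha\ge3\varepsilon$ suffices. If half of the observations are exact and the others have one-sided errors with $K=1$, we may take $\varepsilon=1/10$.

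The conditions are compatible with $n$ being a fixed power of $p$. For example, $x_i=(1,i,\ldots,i^{p-1})^\top$ gives $\kappa\le pn^{p-1}$ by Lagrange interpolation. Take $\alpha=1/2$, $K=1$ and nonzero $|b_i|$ of comparable size, with $T$ as small and $s$ as large as permitted. Then the expected waiting time of the exchange algorithms is polynomial in $p$, while that of random search is at least $2^p$.

## 4 Comparison With Other Polynomial Time Methods

Several polynomial time estimates tolerate a constant proportion of completely arbitrary outliers, provided that the regular design points are Gaussian or satisfy moment conditions (Klivans, Kothari and Meka 2018; Diakonikolas, Kong and Stewart 2019; Adil et al. 2026). For outliers chosen independently of the design, d'Orsi, Novikov and Steurer (2021) analyse Huber's estimate when the column space of the design is well spread.

Diakonikolas, Park and Tzamos (2021) recover an exact fit under very weak conditions on the design, but the observations open to corruption are selected at random. Hardt and Moitra (2013) need only a general position condition, but for a hyperplane their guarantee allows a proportion of outliers of order $1/p$. Pensia, Jog and Loh (2022) study symmetric unimodal errors with unequal scales, and their regression algorithm takes time exponential in $p$.

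Convex loss functions do not suffice under our conditions. Take $p=K=1$. Let $x_i=1$ and $b_i=0$ for nine tenths of the data, and let the rest be outliers with $x_i=A$ and $b_i=A^2$. For large $A$ and $n$, least absolute deviations misses the slope by about $A/2$, whereas Theorem 3.2 applies with $L=O(\log An)$. We know of no earlier polynomial time algorithm with the guarantees of Section 3 for arbitrary designs and outlier positions.

Our results do not contain those just cited, since we require the outliers to be randomly perturbed. We also make no claim about a search driven by the LMS criterion itself, or about the exact LMS optimum of noisy data.

## A APPENDIX : PROOFS

By equivariance we take $\beta^*=0$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over $U=(U_1,\ldots,U_n)$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Put

$$R=TL,\qquad m=\frac n{2pR},\qquad\delta=R^{-6},\qquad\xi=\delta/7.$$

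Condition 3 gives $R\ge100$ and

$$100Kp\le\varepsilon^3T\le\varepsilon^3R,\qquad n\ge R^{16}\log n. \tag{A.1}$$

Let $f_i\le K$ be the density of $U_i$.

We shall compare the search with a population version of it. Let $\Omega=\mathcal S\times[-1,1]^p$. For $\omega=(z,v)\in\Omega$, let $\beta(\omega)$ solve $x_{i_r}^\top\beta=b_{i_r}v_r$, $1\le r\le p$. Thus $\beta_z=\beta(z,U_z)$, where $U_z=(U_{i_1},\ldots,U_{i_p})$.

Since $|x_j^\top\beta(\omega)|\le\kappa\max_i|b_i|$, we have

$$0\le\rho\{b_ju-x_j^\top\beta(\omega)\}\le L\qquad\text{for all } j,\ |u|\le1,\ \omega\in\Omega. \tag{A.2}$$

Define

$$\phi_j(a)=\mathbb E\rho(b_jU_j-a),\qquad\bar H(\beta)=\frac1n\sum_j\phi_j(x_j^\top\beta),\qquad\bar h(\omega)=\bar H\{\beta(\omega)\}.$$

Let $\Lambda$ be the measure on $\Omega$ that equals $\prod_rf_{i_r}(v_r)\,dv$ on each set $\{z\}\times[-1,1]^p$. Let $\bar\pi$ be the probability measure proportional to $e^{-T\bar h}\Lambda$.

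Put $J(z,r)=\{j:z[r,j]\in\mathcal S\}$. This set does not depend on $i_r$. Call position $r$ *free* in $z$ if $|J(z,r)|\ge m$.

Define a kernel $\bar P_r$ on $\Omega$ as follows. If $r$ is not free, it does nothing. If $r$ is free, it redraws $(i_r,v_r)$ from its conditional law under $\bar\pi$, given the other $p-1$ pairs. This law has density $w(j,u)f_j(u)$ on $J(z,r)\times[-1,1]$, where $w(j,u)$ is proportional to $e^{-T\bar h}$ at the new state.

**Lemma A.1** *Fix the data and $Z_0$, and let $N\ge N_0$. For either algorithm, the average $\nu$ of the laws of $Z_0,\ldots,Z_{N-1}$ satisfies $\|\nu-\nu P_r\|\le\xi$ for every $r$.*

**Proof:** Let $\pi$ be the law on $\mathcal S$ proportional to $g$, and let $\mathcal E(\mu)$ be the relative entropy of $\mu$ with respect to $\pi$. By (A.2),

$$0\le\mathcal E(\mu)\le R+p\log n\le R\log n.$$

Let $V_r$ be the kernel that the algorithm uses at position $r$. It changes only that position and is reversible for $\pi$, so $P_rV_r=P_r$. Also $V_r\ge cP_r$ entrywise, with $c=1$ for Algorithm 1 and $c=1/n$ for Algorithm 2. Hence $V_r$ is a mixture of $P_r$, with weight $c$, and another kernel preserving $\pi$.

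Convexity of entropy, the data processing inequality, the chain rule and Pinsker's inequality give

$$\mathcal E(\mu)-\mathcal E(\mu V_r)\ge c\{\mathcal E(\mu)-\mathcal E(\mu P_r)\}=c\,\mathrm{KL}(\mu\,|\,\mu P_r)\ge2c\|\mu-\mu P_r\|^2.$$

Consider an iteration starting with law $\mu_0$. Put $\mu_r=\mu_{r-1}V_r$ and $d_r=\|\mu_{r-1}-\mu_{r-1}P_r\|$. Since $P_rV_r=P_r$, we have $\|\mu_r-\mu_{r-1}P_r\|\le d_r$, and so $\|\mu_r-\mu_{r-1}\|\le2d_r$. Therefore

$$\|\mu_0-\mu_0P_r\|\le2\|\mu_0-\mu_{r-1}\|+d_r\le4\sum_{i=1}^pd_i\le\Big[\frac{8p}c\{\mathcal E(\mu_0)-\mathcal E(\mu_p)\}\Big]^{1/2}.$$

Average over $N$ iterations. The entropy differences telescope, and Jensen's inequality yields

$$\|\nu-\nu P_r\|\le\{8pR\log n/(cN)\}^{1/2}\le(8pR^{-14})^{1/2}\le\xi.\qquad\square$$

**Lemma A.2** *(i) If $D(\beta)>\theta$ and $0\le u\le\varepsilon/2$, then*

$$\bar H(e^{-u}\beta)\le\bar H(\beta)-\varepsilon u/2.$$

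*(ii) If $|a|,|a'|\le\kappa\max_i|b_i|$ and $a\ne a'$, then*

$$|\phi_j(a')-\phi_j(a)|\le8KL\min\{1,|a'-a|/|a|\},$$

*where the minimum is 1 if $a=0$.*

**Proof:** (i) First let $j\in G$, and write $b=|b_j|$. For $a,b>0$, with $M=a\vee b$ and $M'=a\wedge b$,

$$a\phi_j'(a)=\frac a{2b}\log\frac{s+M+M'}{s+M-M'}\ge\frac{aM'}{b(s+M)}=\psi_j(a).$$

By symmetry, $a\phi_j'(a)\ge\psi_j(a)$ also for $a<0$, and equality holds if $b=0$. Moreover,

$$\psi_j(e^{-u}a)\ge e^{-2u}\psi_j(a)\ge\psi_j(a)-2u.$$

Next let $j\notin G$. We claim that $a\phi_j'(a)\ge-\gamma$. The left side is nonnegative if $ab_j\le0$, so we may assume that $a>0$ and $b=b_j>0$. Let $f(t)=Kt^{K-1}b^{-K}$ on $[0,b]$, and $f=0$ elsewhere. Then

$$-a\phi_j'(a)=a\int_0^\infty\frac{f(a+t)-f(a-t)}{s+t}\,dt. \tag{A.3}$$

The numerator is at most $2Kt\,f(a+t)/(a+t)$. This is clear if $a+t>b$ or $t\ge a$. Otherwise it follows from $(1-x)^{K-1}\ge1-Kx$ with $x=2t/(a+t)$. Hence (A.3) is at most $2K$.

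If $K=1$, the integrand is positive only for $a\le t\le b-a$. When this range is nonempty, (A.3) is at most $(a/b)\log(b/a)<2/5$. This proves the claim.

Summing over $j$, we obtain

$$-\frac d{du}\bar H(e^{-u}\beta)\ge D(\beta)-2u-\gamma\eta\ge\varepsilon-2u.$$

Integration gives a decrease of at least $\varepsilon u-u^2\ge\varepsilon u/2$.

(ii) We have $|\phi_j'(a)|\le\mathbb E(s+|a-b_jU_j|)^{-1}$. If $|a|\ge2|b_j|$, this is at most $2/|a|$. Otherwise it is at most

$$\frac{2K}{|b_j|}\log(1+|b_j|/s)\le\frac{4KL}{|a|},$$

because $b_jU_j$ has density at most $K/|b_j|$ on an interval of length at most $2|b_j|$. Thus $|a\phi_j'(a)|\le4KL$ for all $a\ne0$. This proves (ii) when $|a'-a|\le|a|/2$. In the remaining case, use $0\le\phi_j\le L$ at both points. $\square$

The next lemma shows that a free position always has many competitive replacements, whatever the design.

**Lemma A.3** *At a free position, $w(j,u)\le2/m$ for all $(j,u)$.*

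**Proof:** Write $J=J(z,r)$. The other $p-1$ equations define a line $\beta(t)$, $t\in\mathbb R$. Each $(j,u)\in J\times[-1,1]$ determines the unique point $t(j,u)$ at which $x_j^\top\beta(t)=b_ju$.

Let $\mu$ be the measure with density $f_j(u)$ on $J\times[-1,1]$. Its total mass is $|J|\ge m$. Let $h_0$ be the minimum of $\bar H\{\beta(t(j,u))\}$, and put

$$A=\big\{(j,u):\bar H\{\beta(t(j,u))\}\le h_0+mL/n\big\}.$$

We claim that $\mu(A)\ge m$. This is clear if $A^c$ is empty. Otherwise let $\mathcal T$ be the closure of $\{t(j,u):(j,u)\in A^c\}$, and define

$$\Phi(t)=\bar H\{\beta(t)\}-\frac1n\int_A\rho\{b_ju-x_j^\top\beta(t)\}\,d\mu(j,u).$$

Up to a constant, $\Phi$ is an integral over $A^c$ of increasing concave functions of $|t-t(j,u)|$. So $\Phi$ is continuous, concave on each bounded gap of $\mathcal T$, and nondecreasing away from $\mathcal T$ on the two unbounded gaps. It therefore attains its minimum at some $t^*\in\mathcal T$. Since $\Phi\le\bar H\{\beta(\cdot)\}$, this minimum is at most $h_0$. Continuity and (A.2) now give

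$$h_0+mL/n\le\bar H\{\beta(t^*)\}\le\Phi(t^*)+\mu(A)L/n\le h_0+\mu(A)L/n,$$

which proves the claim.

It follows that $\int e^{-T\bar h}d\mu\ge m\exp(-Th_0-Rm/n)$. Since $Rm/n\le1/2$, we get $w\le e^{1/2}/m\le2/m$. $\square$

In a given sample, the error of an observation cannot be changed. The next lemma overcomes this by averaging over samples.

**Lemma A.4** *Let $F$ be an event with $\mathbb P(F)>n^{-p}$. For $U\in F$, let $\nu^U$ be a law on $\mathcal S$, measurable in $U$, with $\|\nu^U-\nu^UP_r\|\le\xi$ for all $r$. Draw $U$ conditionally on $F$, draw $Z$ from $\nu^U$, and let $\bar\nu$ be the law of $(Z,U_Z)$. Then $\bar\nu$ has a bounded density with respect to $\bar\pi$, and $\|\bar\nu-\bar\nu\bar P_r\|\le\delta$ for all $r$.*

**Proof:** The first assertion follows from $\bar\nu\le\Lambda/\mathbb P(F)$ and (A.2).

For the second, fix $r$ and a non-random measurable $\varphi:\Omega\to[0,1]$. It suffices to prove that $\int(\varphi-\bar P_r\varphi)\,d\bar\nu\le\delta$. We may assume that $\varphi$ vanishes where $r$ is not free. Put $\varphi^U(z)=\varphi(z,U_z)$.

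Fix $z$ and condition on $U_z$. Then $h(z)$ is a sum of independent terms in $[0,L/n]$, and its mean differs from $\bar h(z,U_z)$ by at most $pL/n\le\xi/(2T)$. By Hoeffding's inequality,

$$T\,|h(z)-\bar h(z,U_z)|\le\xi \tag{A.4}$$

except with probability $2\exp\{-n\xi^2/(2R^2)\}$.

Now suppose that $r$ is free in $z$, and condition instead on the $U_{i_k}$ with $k\ne r$. This fixes the function $w$ and leaves the $U_j$, $j\in J(z,r)$, independent. The sums

$$S_0=\sum_{j\in J(z,r)}w(j,U_j),\qquad S_1=\sum_{j\in J(z,r)}w(j,U_j)\,\varphi^U(z[r,j])$$

have means $1$ and $\bar P_r\varphi(z,U_z)$. By Lemma A.3, their terms lie in $[0,2/m]$, so their variances are at most $2/m$. By Bernstein's inequality, each sum is within $\xi$ of its mean, except with probability

$$2\exp(-m\xi^2/5)\le2\exp\{-n\xi^2/(2R^2)\}.$$

By (A.1), $n\xi^2/(2R^2)\ge100p\log n$. Hence all three estimates hold for all $z$ outside an event of probability $6n^{-99p}$. Given $F$, this event has probability at most $6n^{-98p}\le\xi$. Outside it, whenever $r$ is free in $z$,

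$$P_r\varphi^U(z)\le e^{2\xi}\frac{S_1}{S_0}\le e^{2\xi}\,\frac{\bar P_r\varphi(z,U_z)+\xi}{1-\xi}\le\bar P_r\varphi(z,U_z)+5\xi.$$

When $r$ is not free, $P_r\varphi^U(z)=0$. Therefore

$$\int\varphi\,d\bar\nu=\mathbb E\{\nu^U(\varphi^U)\mid F\}\le\mathbb E\{\nu^U(P_r\varphi^U)\mid F\}+\xi\le\int\bar P_r\varphi\,d\bar\nu+7\xi.\qquad\square$$

**Lemma A.5** *Let $\bar\nu$ be a law on $\Omega$ with a bounded density $\chi$ with respect to $\bar\pi$. If $\|\bar\nu-\bar\nu\bar P_r\|\le\delta$ for all $r$, then*

$$\bar\nu\{\omega:D(\beta(\omega))>\theta\}<\varepsilon.$$

**Proof:** Put $\ell=\lceil R^5\rceil$ and $\tau=\varepsilon/(2\ell)$. From each $\omega=(z,v)$ we construct a path $\omega_0=\omega,\omega_1,\ldots,\omega_{\ell p}$. Visit the positions $1,\ldots,p$ cyclically, $\ell$ times. At a free position multiply $v_r$ by $e^{-\tau}$, and at any other position do nothing. The tuple $z$ stays fixed.

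*Step 1: the criterion along the path.* Write

$$a_j=x_j^\top\beta(\omega)=\sum_rc_{jr}v_r.$$

The coefficients $c_{jr}$ depend only on $z$, and $c_{jr}=0$ for $j\notin J(z,r)$. For free $r$ put

$$\Gamma_r(\omega)=\frac1n\sum_{j:\,c_{jr}\ne0}\min\{1,\tau|c_{jr}|/|a_j|\}.$$

Put $\Gamma_r=0$ for the other positions, and $\Gamma=\sum_r\Gamma_r$.

Fix $k$ and let $q=\lfloor k/p\rfloor$. At most $pm$ indices $j$ lie in a set $J(z,r)$ with $r$ not free. Every other $j$ satisfies

$$|x_j^\top\beta(\omega_k)-e^{-q\tau}a_j|\le e^{-q\tau}\,\tau\sum_{r\text{ free}}|c_{jr}|.$$

Applying (A.2) to the first kind of index and Lemma A.2(ii) to the second, we find

$$T\,\big|\bar h(\omega_k)-\bar H\{e^{-q\tau}\beta(\omega)\}\big|\le\frac{Rpm}n+8KR\,\Gamma(\omega)=\frac12+8KR\,\Gamma(\omega).$$

Let $E$ be the set on which $D(\beta(\omega))>\theta$ and $\Gamma(\omega)\le1/(16KR)$. By Lemma A.2(i),

$$T\bar h(\omega_k)\le T\bar h(\omega)+1-T\varepsilon q\tau/2\qquad(\omega\in E). \tag{A.5}$$

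*Step 2: $\Gamma$ is usually small.* If $c_{jr}\ne0$, then $|a_j|/|c_{jr}|=|v_r-u_0|$ for some $u_0$ not depending on $v_r$. Since $\tau\le R^{-5}$,

$$\int_{-1}^1\min\{1,\tau/|u-u_0|\}\,du\le2\tau\{1+\log(1/\tau)\}\le2R^{-4}.$$

Lemma A.3 and $f_j\le K$ therefore give

$$\bar P_r\Gamma_r\le\frac{2n}m\cdot2KR^{-4}=8KpR^{-3}.$$

As $0\le\Gamma_r\le1$, we obtain $\int\Gamma\,d\bar\nu\le p(\delta+8KpR^{-3})\le9Kp^2R^{-3}$. By Markov's inequality and (A.1),

$$\bar\nu\{\Gamma>1/(16KR)\}\le144(Kp/R)^2\le0.02\,\varepsilon. \tag{A.6}$$

*Step 3: the mass of $E$.* For both densities in Condition 2, a change of variables shows that

$$\mathbb E\varphi(\lambda U_j)\le\lambda^{-K}\,\mathbb E\varphi(U_j)\qquad(\varphi\ge0,\ 0<\lambda\le1).$$

In $\omega_k$, each coordinate has been contracted at most $q+1$ times. Combining this with (A.5), we get, for every $\varphi\ge0$ on $\Omega$,

$$\int_E\varphi(\omega_k)\,d\bar\pi(\omega)\le e^{1-T\varepsilon q\tau/2+Kp(q+1)\tau}\int\varphi\,d\bar\pi\le e^{2-T\varepsilon q\tau/4}\int\varphi\,d\bar\pi. \tag{A.7}$$

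The last inequality uses $Kp\le T\varepsilon/4$ and $Kp\tau\le1$.

The density of $\bar\nu\bar P_r$ is $\bar P_r\chi$. Hence $\zeta_r=|\chi-\bar P_r\chi|$ satisfies $\int\zeta_r\,d\bar\pi\le2\delta$. If step $k$ of the path visits position $r(k)$, then $\bar P_{r(k)}\chi$ has the same value at $\omega_{k-1}$ and $\omega_k$. Thus

$$\chi(\omega)\le\chi(\omega_{\ell p})+\sum_{k=1}^{\ell p}\{\zeta_{r(k)}(\omega_{k-1})+\zeta_{r(k)}(\omega_k)\}.$$

Integrate over $E$ with respect to $\bar\pi$ and apply (A.7) to each term. Since $\ell\tau=\varepsilon/2$, this gives

$$\bar\nu(E)\le e^2\{e^{-T\varepsilon^2/8}+4\ell p\delta\}\le e^2\{e^{-12/\varepsilon}+0.08\,\varepsilon\}\le0.7\,\varepsilon.$$

Adding (A.6) completes the proof. $\square$

**Proof of Theorem 2.1:** Let $F$ be the event that (2.3) fails for some choice of algorithm, $Z_0$ and $N\ge N_0$. There are countably many choices. For $U\in F$, take the first failing one in a fixed enumeration, and let $\nu^U$ be the corresponding average law.

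Suppose that $\mathbb P(F)>n^{-p}$. By Lemmas A.1, A.4 and A.5, the resulting law $\bar\nu$ gives mass less than $\varepsilon$ to inaccurate fits. But every $\nu^U$, $U\in F$, gives them mass greater than $\varepsilon$, and so does $\bar\nu$. This contradiction proves (2.3).

By (2.3), from any initial tuple, all of $Z_0,\ldots,Z_{N_0-1}$ give inaccurate fits with probability at most $\varepsilon$. The Markov property gives the last assertion. $\square$

**Proof of Theorem 3.1:** Each set $\{(x,y):|y-x^\top\beta|\le t\}$ is an intersection of two half spaces of $\mathbb R^{p+1}$. Such sets pick out at most $(n+1)^{2p+4}$ subsets of the sample. Let $W=\sup_{\beta,t}|C(\beta,t)-\mathbb EC(\beta,t)|$. Symmetrization, which needs only independence, and (A.1) give

$$\mathbb EW\le2\big[2n^{-1}\log\{2(n+1)^{2p+4}\}\big]^{1/2}\le\varepsilon/4.$$

By the bounded differences inequality, $W\le\varepsilon/2$ except with probability $e^{-n\varepsilon^2/8}\le n^{-p}$. We work on this event.

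For $i\in G$ let $F_i(a,t)=\mathbb P(|b_iU_i-a|\le t)$. This is largest at $a=0$, so

$$C^*(t)\le\frac1n\sum_{i\in G}F_i(0,t)+\eta+\varepsilon/2. \tag{A.8}$$

Let $t\ge s$ and $M=|a|\vee|b_i|$. If $|a|+|b_i|\le s$, then $F_i(a,t)=1$. Otherwise $s<2M$, so $\psi_i(a)\ge a^2/(3M^2)$, while the laws of $b_iU_i$ and $b_iU_i-a$ differ by at most $|a|/M$ in total variation. In both cases,

$$F_i(a,t)\ge F_i(0,t)-\sqrt{3\psi_i(a)}.$$

Take $a=x_i^\top\beta$ and sum over $G$. The Cauchy–Schwarz inequality, (A.8) and $W\le\varepsilon/2$ give the first part of (3.1).

Next, $F_i(a,2t)\ge F_i(0,t)$ whenever $|a|\le|b_i|\vee s$. For $|a|\le s$ this is the triangle inequality. For $|a|\le|b_i|$, the interval $[a-2t,a+2t]$ meets $[-|b_i|,|b_i|]$ in length at least $2(t\wedge|b_i|)$. By (2.2), at most $2\theta n$ indices of $G$ have $|x_i^\top\beta|>|b_i|\vee s$. This gives the second part of (3.1).

Finally, take $t=s\vee\min_{\beta'}Q_{q+d}(\beta')$. Then $nC^*(t)\ge q+d$, so $nC(\beta,t)\ge q$, which is the first part of (3.2). Applying it at each order $k\le q$ gives $Q_k^2(\beta)\le s^2+Q_{k+d}^2(\beta')$ for every $\beta'$. Summation gives the second part. $\square$

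**Proof of Theorem 3.2:** (i) Any $p+1$ design points satisfy a linear relation with all coefficients nonzero. A fit can interpolate these observations only if their errors satisfy the same relation. This has probability zero if one of them has $b_i\ne0$. Hence, almost surely, a fit that interpolates more than $p$ observations interpolates only error-free ones, and so equals $\beta^*$. Both criteria vanish at $\beta^*$, which proves (i).

(ii) Except with probability $n\kappa s/(\varepsilon b_{\min})\le n^{-p}$, every index with $b_i\ne0$ has

$$|b_iU_i|>\kappa s/\varepsilon. \tag{A.9}$$

Let $\beta_z$ be accurate and put $a_i=x_i^\top\beta_z$. When $b_i=0$ we have $\psi_i(a_i)=|a_i|/(s+|a_i|)$. Therefore

$$\frac1n\sum_{i:\,b_i=0}\frac s{s+|a_i|}\ge\alpha-\theta\ge2\varepsilon.$$

Terms with $|a_i|>s/\varepsilon$ are smaller than $\varepsilon$, and no term exceeds 1. So at least $\varepsilon n\ge p$ indices have $|a_i|\le s/\varepsilon$. Any $p$ of them form a basis, and hence $|a_j|\le\kappa s/\varepsilon$ for every $j$.

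For $j$ in $z$ we have $a_j=b_jU_j$, so (A.9) forces $b_j=0$. Thus $\beta_z=\beta^*$, and Theorem 2.1 gives (ii).

(iii) An elemental fit equals $\beta^*$ only if all its observations are free of error. A uniformly chosen subset has this property with probability $\binom{\alpha n}p/\binom np\le\alpha^p$. A union bound over the $N$ subsets gives (iii). $\square$
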